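\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{The Exact Robust Speed Limit of Vector-Field-Guided Closed-Path Following with Damped Passive Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector-field-guided control enforces a velocity constraint but leaves the unactuated motion unchecked. This paper determines the speeds at which that motion can robustly be kept bounded. The path is a smooth regular closed curve in the actuated coordinates, and the passive joints are viscously damped and have a compact configuration space. Controllers are locally Lipschitz and must enforce the constraint to a prescribed accuracy, with uniform settling times, under bounded disturbances of unknown size. For every such system, a formula gives a critical speed. Below it, one model-free controller succeeds for all inertia matrices $C^1$-close to the nominal one. At or above it, arbitrarily $C^1$-small, time-invariant changes of the inertia defeat every controller, even one that knows the changed model. With one passive degree of freedom the critical speed is infinite. With two or more, a $C^1$-open and dense set of systems fails at all high speeds. For two revolute passive joints and a simple path, density holds in the $C^\infty$ topology.
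\end{abstract}

\section{Introduction}
A guiding vector field (GVF) describes a path-following task by assigning a desired velocity to each position \cite{yao}. Yin, Li, Liu, Yao and Wang \cite{yin} treat this assignment as a servo constraint, called the vector-field-guided constraint (VFC), and enforce it by forces. Their aim is accurate, high-speed path following for uncertain systems, including underactuated ones. Their theorems bound the constraint error and the path error. They do not bound the unactuated velocities, on which the required force depends. This leaves a basic question: at which speeds can an uncertain underactuated system obey the VFC while its whole state stays bounded?

Existing research usually assumes the answer. Funnel control, for example, commonly requires the internal dynamics to have a bounded response to bounded signals \cite{irs,survey}. Lanza \cite{lanza} gives sufficient conditions for this property when the inertia matrix is constant. Kvalheim \cite{kval} finds a topological obstruction to imposing a vector field on all coordinates of an underactuated system, but the VFC constrains only as many coordinates as there are inputs. One might expect viscous friction in every passive joint to settle the matter.

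Work on Fermi acceleration suggests otherwise. Following an idea of Mather, time-dependent perturbations of geodesic flows have been shown to produce unbounded energy \cite{bt,gl,clarke}, and a dissipative model of diffusion is studied in \cite{ags}. The closest result is due to Gelfreich and Turaev \cite{gt}. Given slowly varying hyperbolic periodic orbits with transverse connections, they construct trajectories that gain energy by switching between the orbits, exponentially fast for time-dependent metrics. The energy mechanism used here is theirs. Their theorem assumes that these orbits exist and that the system is Hamiltonian. A robot need have no such orbits, and its controller can react to the growing motion.

This article answers the question for closed paths in the actuated coordinates, viscously damped passive joints with compact configuration space, and locally Lipschitz controllers. There are two main contributions.
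\begin{itemize}
\item A necessary and sufficient condition is proved (Theorem \ref{thm1}). A speed $\nu$ is attainable, in the sense of Definition \ref{def:att}, for all inertia matrices in some $C^1$ neighborhood of the nominal one if and only if $\nu<\nu_*$, where $\nu_*$ is given by \eqref{nustar}. No hypothesis is made on curvature, topology or chaos of the passive dynamics.
\item A dichotomy is established (Theorem \ref{thm2}). One passive degree of freedom never imposes a speed limit. With two or more, all high speeds are unattainable for a $C^1$-open and dense set of inertia matrices, even when the model is known exactly. On the two-torus, for a simple path, the set is $C^\infty$-dense.
\end{itemize}

Section \ref{sec2} formulates the problem. Section \ref{sec3} presents the results, Section \ref{sec4} evaluates the limit in examples, and Section \ref{sec5} concludes. The longer proofs are in the Appendix.

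{\it Notation}: A dot denotes ${\rm d}/{\rm d}t$, and a prime denotes differentiation in the path parameter $w$. Smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change between occurrences.

\section{Preliminaries and problem formulation}\label{sec2}
\subsection{Uncertain mechanical systems}
Let $q=(\zeta,\theta)\in\mathbb R^m\times\Theta$, with $\zeta$ actuated and $\theta$ passive, and consider
\begin{equation}\label{sys}
M(q)\ddot q+\mathcal C(q,\dot q)\dot q+g(q)=\matr{\tau\\-R(q)\dot\theta}+d(t).
\end{equation}
Here $\mathcal C\dot q$ is the Coriolis force determined by
\[
M=\matr{M_a&M_c^\top\\M_c&M_p}.
\]
The disturbance $d$ is bounded and measurable, with unknown bound. It takes values in a Euclidean space containing the configuration space and acts through its tangential part.

\begin{assump}\label{as1}
$\Theta$ is a compact connected manifold without boundary, of dimension $k\ge1$. The functions $M,g,R$ are smooth, and $M,R$ are symmetric positive definite. The path $\mathcal P$ is the image of a smooth $1$-periodic map $f:\mathbb R\to\mathbb R^m$ with $f'\ne0$ everywhere.
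\end{assump}

This assumption is in force throughout. The path may intersect itself. Inertia matrices are always smooth and time invariant, and they are compared on $\mathcal N\times\Theta$ for a fixed compact neighborhood $\mathcal N$ of $\mathcal P$. Closeness in $C^1$ means that the coefficients of $M$ and $\mathcal C$ in \eqref{sys} are uniformly close.

\subsection{Vector-field-guided constraint}
Let $\phi=\zeta-f(w)$, and let $K\succ0$ be diagonal. The singularity-free GVF of \cite{yao}, oriented forward and run at $\nu>0$ laps per unit time, gives the virtual dynamics and VFC-following error
\begin{equation}\label{vfc}
\dot w=\nu(1+f'^\top K\phi),\qquad \beta=\dot\zeta-\nu(f'-K\phi).
\end{equation}
Thus $\dot\phi=-\nu(I+f'f'^\top)K\phi+\beta$. As in \cite[Proposition 2]{yin}, $W=\frac12\phi^\top K\phi$ satisfies
\begin{equation}\label{W}
\dot W\le-\nu k_{\min}W+\|\beta\|^2/(2\nu),
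\end{equation}
where $k_{\min}$ is the least diagonal entry of $K$. If $\|\beta\|\le\varepsilon\nu$ from some time on, the set $\{W\le\varepsilon^2/k_{\min}\}$ is reached and then never left. In this set $\|\phi\|\le\sqrt2\,\varepsilon/k_{\min}$.

\subsection{Frozen passive dynamics}
Locking the actuators at $f(w)$ gives the metric $G_w=M_p(f(w),\cdot)$ on $\Theta$. Let $Z$ be the compact bundle of rays in $T^*\Theta$. A point $z\in Z$ determines a $G_w$-unit velocity $v$. Let $X_w$ be the unit-speed geodesic vector field on $Z$, and $\Phi_w^s$ its flow. For $\mu\ge0$ define
\begin{align}
F_\mu(w,z)&=-v^\top\bigl[\tfrac12G_w'+\mu R(f(w),\theta)\bigr]v,\nonumber\\
\lambda_\mu^S(w)&=\max_{z\in Z}\frac1S\int_0^SF_\mu(w,\Phi_w^sz)\,{\rm d}s,\nonumber\\
\lambda_\mu(w)&=\lim_{S\to\infty}\lambda_\mu^S(w),\qquad
\Lambda(\mu)=\int_0^1\lambda_\mu(w)\,{\rm d}w.\label{Lambda}
\end{align}
By subadditivity, the limit exists and equals $\inf_S\lambda_\mu^S$. It is a maximal ergodic average in the sense of \cite{jenk}.

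The Liouville mean of $F_0(w,\cdot)$ is
\begin{equation}\label{liou}
\bar F(w)=-\tfrac1k\bigl(\log{\rm vol}\,G_w\bigr)'\le\lambda_0(w),
\end{equation}
so $\Lambda(0)\ge0$. Since $R\succ0$, the function $\Lambda$ is continuous, strictly decreasing and unbounded below. It therefore has a unique zero, and we define $\nu_*\in(0,\infty]$ by
\begin{equation}\label{nustar}
\Lambda(1/\nu_*)=0.
\end{equation}

\subsection{Problem formulation}
\subsubsection{Problem statement}
A \emph{controller} has a finite-dimensional state $x_c$ with a fixed initial value. Both $\dot x_c$ and $\tau$ are locally Lipschitz functions of $(t,q,\dot q,w,x_c)$ on an open domain. A controller may depend on the true model.

\begin{defn}\label{def:att}
A controller has \emph{accuracy} $\varepsilon$ from an initial state if, for each $D>0$, there is $T$ such that all solutions from that state with $\|d\|_\infty\le D$ exist for all time and satisfy $\|\beta(t)\|\le\varepsilon\nu$ for $t\ge T$. The speed $\nu$ is \emph{attainable} if, for each $\varepsilon>0$, some controller has accuracy $\varepsilon$ from every initial state and keeps $\dot q$ bounded for every bounded $d$.
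\end{defn}

The problem is to decide which speeds are attainable. Failure will be proved in the following strong form.

\begin{defn}\label{def:run}
The system \emph{runs away} at speed $\nu$, with floor $\varepsilon>0$, if both statements below hold for every controller.
\begin{itemize}
\item[(R1)] Suppose that, from some initial state, the controller has accuracy $\varepsilon$ and the undisturbed velocity is bounded. Then some bounded disturbance of finite duration makes $\|\dot\theta\|$ grow exponentially from that state.
\item[(R2)] Suppose that all undisturbed motions starting with $\phi=\beta=0$ exist for all time and satisfy $\|\beta\|\le\varepsilon\nu$. Then $\|\dot\theta\|$ grows exponentially along one of them.
\end{itemize}
\end{defn}

By (R1), such a speed is unattainable. Statement (R2) applies to the nominal controller of \cite{yin} designed for the true model, since it preserves $\beta=0$. The force is unbounded along a runaway motion, because bounded forces give at most quadratic growth of kinetic energy.

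\subsubsection{Solution strategy}
Fast passive motion is locally close to a geodesic of $G_w$, and $F_{1/\nu}$ measures its growth rate. This gives sufficiency. For necessity, we change the inertia slightly so that nearly optimal motions become hyperbolic closed geodesics, each connected to the next. A fixed-point argument then shows that no accurate controller can prevent all motions from visiting these geodesics on schedule.

\section{Main results}\label{sec3}
\subsection{Energy analysis}
Put $p=(M_p\dot\theta+M_c\dot\zeta)/\nu$ and $\rho=(p^\top M_p^{-1}p)^{1/2}$. Let $z\in Z$ be the ray of $p$, and let $V_w(z)=v^\top M_c(f(w),\theta)f'(w)$.

For fixed $M$ and $\mu$, an absolutely continuous curve $w\mapsto(z,\rho)$ is an \emph{$\eta$-motion above the level $\rho_*$} if, almost everywhere on $\{\rho\ge\rho_*\}$,
\begin{equation}\label{eta}
\begin{aligned}
\|\rho^{-1}z'-X_w(z)\|&\le\eta,\\
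|(\log\rho)'-F_\mu(w,z)-X_wV_w(z)|&\le\eta.
\end{aligned}
\end{equation}
Norms on $Z$ refer to a fixed auxiliary metric. We call $s=\int\rho\,{\rm d}w$ the length of the motion.

\begin{lemma}[Reduction]\label{lem:red}
Given $M$, $\mu\ge0$ and $\eta>0$, there is $\varepsilon_0>0$ with the following property. Let $\|\tilde M-M\|_{C^1}\le\varepsilon_0$ and $|1/\nu-\mu|\le\varepsilon_0$. Every motion of the system with inertia $\tilde M$ on which $\|\phi\|\le\varepsilon_0$ and $\|\beta\|\le\varepsilon_0\nu$ has $\dot w\ge\nu/2$. With $p,\rho$ computed from $\tilde M$, it is an $\eta$-motion for $M,\mu$ above the level $(1+\|d\|_\infty)/\varepsilon_0$.
\end{lemma}
\begin{proof}
Use the scaled time $\nu t$ and omit tildes. The passive part of \eqref{sys} is
\begin{equation}\label{ham}
\dot\theta=\partial_pH,\quad
\dot p=-\partial_\theta H-\nu^{-1}R\dot\theta+\nu^{-2}(d_p-g_p),
\end{equation}
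where $d_p,g_p$ are the passive components and
\[
H=\tfrac12(p-M_c\dot\zeta)^\top M_p^{-1}(p-M_c\dot\zeta)-\tfrac12\dot\zeta^\top M_a\dot\zeta .
\]
Let $v$ and $X$ be the unit velocity and geodesic field of $M_p(\zeta,\cdot)$. Up to a term independent of $p$, we have $H=\frac12\rho^2-\rho\,v^\top M_c\dot\zeta$. For bounded $\zeta,\dot\zeta$ and $\rho\ge1$, differentiation gives
\begin{align*}
\rho^{-1}\dot z&=X(z)+O\bigl((1+\|d\|)/\rho\bigr),\\
\dot\rho/\rho&=-\tfrac12v^\top\partial_\zeta M_p[\dot\zeta]v+X(v^\top M_c)\dot\zeta\\
&\quad-\nu^{-1}v^\top Rv+O\bigl((1+\|d\|)/\rho\bigr).
\end{align*}
Only the inertia and its first derivatives occur, including in the remainders. By \eqref{vfc}, $\dot\zeta=f'+O(\varepsilon_0)$ and $\dot w=1+O(\varepsilon_0)$ in scaled time. Hence both left-hand sides of \eqref{eta} are $O(\varepsilon_0)$.
\end{proof}

Equation \eqref{ham} does not contain $\ddot\zeta$, so no bound on $\dot\beta$ is needed. It also gives
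\begin{equation}\label{lin}
\dot\rho\le C(1+\rho)
\end{equation}
whenever $\zeta,\dot\zeta,d$ are bounded.

\begin{proposition}[Bounded passive motion]\label{prop:bd}
If $\Lambda(\mu)<0$, there is $\eta>0$ such that $\rho$ is bounded along every forward $\eta$-motion above any level.
\end{proposition}
\begin{proof}
The mean of $X_wV_w$ over a geodesic of length $S$ is at most $C/S$. By bounded convergence, choose $S$ and $a>0$ so that the continuous function $\hat\lambda=\lambda_\mu^S+C/S$ has integral at most $-3a$ over a lap.

Consider a lap on which $\rho\ge\rho_1$, where $\rho_1$ exceeds the level, and cut it into pieces of length $S$. On each piece, $w$ and $\log\rho$ vary by $O(1/\rho_1)$. By Gronwall's inequality, $z$ is within $O(\eta+1/\rho_1)$ of a frozen geodesic. For small $\eta$ and large $\rho_1$, the increment of $\log\rho$ on the piece is therefore at most $\int(\hat\lambda+a)\,{\rm d}w$. The last, incomplete piece contributes $O(1/\rho_1)$.

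Thus $\log\rho$ falls by at least $a$ on the lap. Since $|(\log\rho)'|\le C$ above the level, $\limsup\rho\le e^C\rho_1$.
\end{proof}

\subsection{Pumping cycles}
A \emph{cycle} consists of numbers $w_0<\dots<w_J=w_0+1$, with $f(w_1),\dots,f(w_J)$ distinct, and smooth families $\gamma_j(w)$ of hyperbolic closed geodesics of $G_w$, defined near the stages $[w_{j-1},w_j]$. At each $w_j$, the curves $\gamma_j$ and $\gamma_{j+1}$ are geometrically distinct, and a transverse heteroclinic orbit $\Gamma_j$ leads from the first to the second. Here $\gamma_{J+1}(w)=\gamma_1(w-1)$.

Let $\ell_j(w)$ be the length of $\gamma_j(w)$, and $r_j(w)$ the mean of $F_\mu$ along it. By the first variation of length,
\begin{equation}\label{first}
r_j\le-\ell_j'/\ell_j,\quad\text{with equality if }\mu=0.
\end{equation}
Define the \emph{gain} and the switching increments by
\[
\mathcal G=\sum_{j=1}^J\int_{w_{j-1}}^{w_j}r_j\,{\rm d}w,\qquad
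\Delta_j=(r_{j+1}-r_j)(w_j).
\]
With $E_j(w)=\exp\int_w^{w_j}(\ell_j'/\ell_j-r_j)$, put $a_j=E_j(w_{j-1})$ and $b_j=\int_{w_{j-1}}^{w_j}E_j\,{\rm d}w$. The \emph{timing matrix} is
\[
\mathcal T=\mathcal T_J\cdots\mathcal T_1,\qquad
\mathcal T_j=\matr{1&0\\\Delta_j&1}\matr{a_j&b_j\\0&1}.
\]

\begin{defn}
A cycle is a \emph{pumping cycle} for $\mu$ if $\mathcal G>0$ and $\det(\mathcal T^2-I)\ne0$.
\end{defn}

By \eqref{first}, $0<\det\mathcal T\le e^{-2\mathcal G}$. The timing matrix of a pumping cycle therefore has no eigenvalue on the unit circle.

\begin{lemma}[Nondegenerate timing]\label{lem:time}
A cycle of positive gain becomes a pumping cycle after a suitable, arbitrarily $C^\infty$-small change of $M$.
\end{lemma}
\begin{proof}
As a polynomial in the $\Delta_j$, ${\rm tr}\,\mathcal T$ has leading term $\prod_jb_j\Delta_j$, while $\det\mathcal T$ is constant. Hence $P=\det(\mathcal T^2-I)$ is a nonzero polynomial in these variables. Replace $M$ by $e^{2u}M$, where
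\begin{equation}\label{kick}
u=\sum_j\alpha_j\varrho\,\psi_j\bigl((\zeta-f(w_j))/\varrho\bigr)\,\varphi_j(\theta).
\end{equation}
Choose $\psi_j$ compactly supported, with $\psi_j(0)=0$ and $\nabla\psi_j(0)^\top f'(w_j)=1$. Choose $\varphi_j$ so that its mean on $\gamma_j(w_j)$ exceeds its mean on $\gamma_{j+1}(w_j)$ by one.

For small $\varrho$, the metrics $G_{w_j}$ are unchanged. The cycle persists for small $\alpha$, and $\Delta_j$ increases by $\alpha_j$. The functions $\ell_j'/\ell_j-r_j$ change only on a set of measure $O(\varrho)$, and their $\alpha$-derivatives of each order at $0$ are bounded uniformly in $\varrho$. As $\varrho\to0$, the Taylor coefficients of $P$ in $\alpha$ thus converge to those of a nonzero polynomial. For a fixed small $\varrho$, there are arbitrarily small $\alpha$ with $P\ne0$.
\end{proof}

The next result allows arbitrary errors in \eqref{eta}. This is why it applies to every controller.

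\begin{proposition}[Selection of a growing motion]\label{prop:sel}
Given a pumping cycle, there are $\eta>0$, a finite-dimensional compact convex set $\mathcal B$, and a continuous map $x\mapsto(w_x,z_x,\sigma_x)$ on $\mathcal B$, with $|w_x-w_0|\le1/4$, such that the following holds for every level and all sufficiently large $\bar\rho$.

Consider a jointly continuous family of $\eta$-motions above that level, indexed by $x\in\mathcal B$ and defined for $w\ge w_x$. If each starts with $(z,\log\rho)$ within $\eta$ of $(z_x,\sigma_x+\log\bar\rho)$, then some member satisfies $\rho(w)\ge ce^{\mathcal Gw}$ for all $w\ge w_x$.
\end{proposition}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{proposition}[Runaway under feedback]\label{prop:run}
Suppose $M$ has a pumping cycle for $\mu\ge0$. There is $\varepsilon_0>0$ such that every $\tilde M$ with $\|\tilde M-M\|_{C^1}<\varepsilon_0$ runs away at all speeds with $|1/\nu-\mu|\le\varepsilon_0$. The floor can be chosen independently of these speeds.
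\end{proposition}
\begin{proof}
Take $\eta$ from Proposition \ref{prop:sel}, take $\varepsilon_0$ from Lemma \ref{lem:red}, and fix $\bar\rho$ for the level $1/\varepsilon_0$. For the system $\tilde M$, each $x\in\mathcal B$ specifies a target state $(\theta,p)$ at $\zeta=f(w_x)$. Choose $\varepsilon\le\varepsilon_0\min\{1,k_{\min}/\sqrt2\}$.

For (R2), start at the targets with $\phi=\beta=0$. The solutions depend continuously on $x$, and they are $\eta$-motions by \eqref{W} and Lemma \ref{lem:red}. Proposition \ref{prop:sel} and $\dot w\ge\nu/2$ give exponential growth.

For (R1), we steer the system near the targets. Work in scaled time, and suppose first that $\zeta=f(w)$ and $\dot w=1$. Equation \eqref{ham} is fully actuated by $d_p$. Join any state with $\rho\le2$ at $w_0-1$ to a fixed state at $w_0-1/2$, and join that state to the target at $w_x$, continuously in $x$. These curves and their forces $d_p(w)$ can be chosen uniformly bounded.

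Apply the same force, as a function of $w$, along an actual motion with $\|\phi\|+\|\beta\|/\nu=O(\varepsilon)$. By \eqref{ham} and Gronwall's inequality, the arrival error is $O(\varepsilon)$, uniformly in the starting state, $x$ and $\nu$. Reduce $\varepsilon$ so that this error is below $\eta$. The choice does not involve the controller.

Now take a controller as in (R1), and let $\rho_0$ bound $\rho$ on its undisturbed motion. By \eqref{lin}, a scaled force $-\kappa p$, with $\kappa$ large, reduces $\rho\le\rho_0$ to $\rho\le1$ in one lap. Let $D$ bound the disturbances needed for this damping and for the steering, and saturate them at $D$.

Keep $d=0$ until the settling time for $D$ has passed and $W\le\varepsilon^2/k_{\min}$. Every continuation with $\|d\|_\infty\le D$ then remains accurate. At the next time when $w\in w_0+\mathbb Z$, damp for one lap, steer toward target $x$, and then set $d=0$ permanently. The saturation is never active. Since $\dot w>0$, the resulting motions depend continuously on $x$. Proposition \ref{prop:sel} applies after an integer shift of $w$.
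\end{proof}

It remains to produce cycles in an arbitrary system.

\begin{proposition}[Creation of cycles]\label{prop:create}
Let $k\ge2$, $\mu\ge0$ and $\delta>0$. There is a smooth function $u(q)$ with $\|u\|_{C^1}\le\delta$ such that $e^{2u}M$ has a cycle satisfying $r_j(w)\ge\lambda_\mu(w)-\delta$ on every stage. Here $\lambda_\mu$ is computed from $M$.
\end{proposition}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{The robust speed limit}
Below the limit we use a standard funnel law \cite{irs,survey}, applied to the VFC-following error:
\begin{equation}\label{funnel}
\tau=-\frac{\beta}{1-\varphi(t)^2\|\beta\|^2},\qquad
\varphi(t)=\frac{\min\{t,1\}}{\varepsilon\nu}.
\end{equation}
Its domain is $\varphi\|\beta\|<1$. It uses neither the model nor measurements of the passive joints.

\begin{theorem}[Exact robust speed limit]\label{thm1}
Under Assumption \ref{as1}, a speed $\nu$ is attainable for all inertia matrices in some $C^1$ neighborhood of $M$ if and only if $\nu<\nu_*$. More precisely:
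\begin{enumerate}
\item[(i)] If $\nu<\nu_*$, there is such a neighborhood on which, for every sufficiently small $\varepsilon$, the control \eqref{funnel} has accuracy $\varepsilon$ from every initial state. For every bounded disturbance, $\dot q$ and $\tau$ are bounded and $\limsup_{t\to\infty}{\rm dist}(\zeta,\mathcal P)\le\sqrt2\,\varepsilon/k_{\min}$.
\item[(ii)] If $\nu\ge\nu_*$, every $C^1$ neighborhood of $M$ contains a nonempty $C^1$-open set of inertia matrices that run away at speed $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\mu=1/\nu$.

(i) Take $\eta$ from Proposition \ref{prop:bd} and the neighborhood from Lemma \ref{lem:red}. Let $\varepsilon\le\varepsilon_0\min\{1,k_{\min}/\sqrt2\}$. Along a maximal solution, $\beta$ is bounded, by continuity near $t=0$ and by $\varphi\|\beta\|<1$ afterwards. By \eqref{vfc} and \eqref{W}, so are $\zeta,\dot\zeta,\dot w$. By \eqref{lin}, $\dot q$ is bounded on bounded time intervals.

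On any interval where $\dot q$ is bounded, $\dot\beta=Q(q)\tau+O(1)$, where $Q\succeq cI$ is the actuated block of the inverse inertia. Thus $y=\varphi^2\|\beta\|^2$ satisfies
\[
\dot y\le C-2cy/(1-y)
\]
and stays away from $1$. The solution is therefore global. By \eqref{W} and Lemma \ref{lem:red}, it is eventually an $\eta$-motion. Proposition \ref{prop:bd} bounds $\dot q$ for all time, and the last inequality then bounds $\tau$. The path estimate follows from \eqref{W}.

(ii) If $k=1$, every geodesic runs around the circle $\Theta$, whose length $\ell(w)$ is periodic. Then $\lambda_0=-\ell'/\ell$, so $\Lambda(0)=0$ and $\nu_*=\infty$. Hence $k\ge2$.

We have $\Lambda(\mu)\ge0$. Multiplying $M$ by $1+\delta$ replaces this number by $\Lambda(\mu/(1+\delta))>0$. Proposition \ref{prop:create} now gives an arbitrarily close inertia with a cycle of positive gain. Apply Lemma \ref{lem:time} and Proposition \ref{prop:run}.
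\end{proof}

\subsection{Generic systems}
The perturbations in Proposition \ref{prop:create} can have large second derivatives. For two revolute joints, positive gain can be obtained without them.

\begin{proposition}[Cycles on the two-torus]\label{prop:torus}
If $\Theta=\mathbb T^2$ and $f$ is injective on $[0,1)$, the inertia matrices having a cycle of positive gain for $\mu=0$ are $C^\infty$-dense.
\end{proposition}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{theorem}[One passive joint versus several]\label{thm2}
Fix $\Theta,f,g,R$ as in Assumption \ref{as1}.
\begin{enumerate}
\item[(i)] If $k=1$, every speed is attainable for every inertia matrix.
\item[(ii)] If $k\ge2$, there is a $C^1$-open and $C^1$-dense set $\mathcal O$ of inertia matrices such that each $M\in\mathcal O$ runs away at all sufficiently high speeds, with a floor independent of the speed.
\item[(iii)] If $\Theta=\mathbb T^2$ and $f$ is injective on $[0,1)$, then $\mathcal O$ is also $C^\infty$-dense.
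\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{thm1}, since $\nu_*=\infty$ when $k=1$. Let $\mathcal O$ be the union of the open balls given by Proposition \ref{prop:run} with $\mu=0$. Part (iii) follows from Proposition \ref{prop:torus} and Lemma \ref{lem:time}.

By Proposition \ref{prop:create} and Lemma \ref{lem:time}, every inertia with $\Lambda(0)>0$ lies in the $C^1$ closure of $\mathcal O$. It suffices to show that these inertias are dense.

Apply Proposition \ref{prop:create} to any $M$, with $\mu=0$. By \eqref{liou}, the new system has a hyperbolic closed geodesic at some $w^*$ whose rate satisfies $r\ge\bar F(w^*)-C\delta$. Both sides now refer to the new system, and $C$ is independent of $\delta$. Make a further change by one term of the form \eqref{kick}, centered at $f(w^*)$, with $\alpha=-3C\delta$. Take $0\le\varphi\le1$ equal to one on the geodesic, with volume mean at most $1/2$.

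For small $\varrho$, this change is $O(\delta)$ in $C^1$. It raises $r(w^*)$ by $3C\delta$ and $\bar F(w^*)$ by at most $3C\delta/2$. The geodesic persists near $w^*$, so $\lambda_0>\bar F$ on an interval. Integrating \eqref{liou} gives $\Lambda(0)>0$.
\end{proof}

\begin{remark}
Solutions of the Lagrangian $\frac12\dot\theta^\top G_t\dot\theta$ are $\eta$-motions with $\mu=0$ and $V_w=0$ above a high level. The same proof therefore gives a result with no control in it. On every closed manifold of dimension at least two, a $C^1$-open and dense set of smooth time-periodic metrics has an orbit of exponentially growing energy. On $\mathbb T^2$, this set is $C^\infty$-dense. The time dependence need not be small.
\end{remark}

\begin{remark}
The obstruction concerns accurate following of the VFC. It does not exclude controllers that change the timing substantially, or hybrid controllers whose solutions depend discontinuously on the data. The runaway motions are worst-case motions, and we do not claim that they have positive measure.
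\end{remark}

\section{Analytical examples}\label{sec4}
\subsection{Passive rotors with actuated sliding masses}
Let $\Theta=\mathbb T^k$, $M_p={\rm diag}(I_i(\zeta))$ and $R={\rm diag}(R_i(\zeta))$. Then $F_\mu$ is a convex combination, with weights $I_iv_i^2$, of the numbers in the maximum below. Rotation of one rotor alone is a geodesic, so
\begin{equation}\label{rot}
\Lambda(\mu)=\int_0^1\max_i\Bigl(-\frac{I_i'}{2I_i}-\mu\frac{R_i}{I_i}\Bigr){\rm d}w .
\end{equation}
For two rotors with a common damping rate, $R_i=c_0I_i$, this gives
\[
\nu_*=4c_0\Big/\int_0^1\bigl|\bigl(\log(I_1/I_2)\bigr)'\bigr|\,{\rm d}w .
\]
If $I_1/I_2$ rises by a factor of four and falls back once per lap, then $\nu_*=c_0/\log2$.

When $M_c=0$, $g=0$ and $M_a$ is constant, the nominal momenta satisfy ${\rm d}(I_i\dot\theta_i)/{\rm d}t=-c_0I_i\dot\theta_i+d_i$. They are bounded at every speed, so analysis of the nominal model reveals no limit. Theorem \ref{thm1} shows that this conclusion survives $C^1$-small inertia errors exactly when $\nu<\nu_*$.

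\subsection{Ball joints and suspended loads}
Formula \eqref{rot} also holds on $\Theta=SO(3)$ for a body with fixed principal axes, principal inertias $I_i(\zeta)$ and damping diagonal in these axes, since rotations about principal axes are geodesics.

In contrast, suppose $M_p=a(\zeta)G(\theta)$, as for a damped pendulum chain on a translating cart or a point load on a telescopic rod. Then $F_0=-a'/(2a)$ integrates to zero over a lap, and $\nu_*=\infty$. This agrees with Theorem \ref{thm2}, because the neighborhood in Theorem \ref{thm1}(i) depends on the speed.

\section{Conclusion}\label{sec5}
For regular closed paths in the actuated coordinates and compact, viscously damped passive dynamics, the sign of $\Lambda(1/\nu)$ decides whether locally Lipschitz feedback can robustly enforce the VFC with bounded velocities. When the sign is negative, a model-free law suffices. Otherwise there are arbitrarily $C^1$-close systems for which no such feedback succeeds. Noncollocated outputs, hybrid feedback, and $C^\infty$ density beyond the two-torus are not treated here.

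\begin{thebibliography}{99}
\bibitem{yao} W. Yao, H. G. de Marina, B. Lin, and M. Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol. 37, 2021.
\bibitem{yin} H. Yin, X. Li, Y. Liu, W. Yao, and Y. Wang, ``Vector-field-guided constraint-following control for geometric path following of uncertain mechanical systems,'' arXiv:2603.09472.
\bibitem{irs} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.
\bibitem{survey} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449.
\bibitem{lanza} L. Lanza, ``Internal dynamics of multibody systems,'' arXiv:2009.08726.
\bibitem{kval} M. D. Kvalheim, ``Stabilizability of first-order dynamics in second-order systems,'' arXiv:2604.10757.
\bibitem{bt} S. Bolotin and D. Treschev, ``Unbounded growth of energy in nonautonomous Hamiltonian systems,'' \emph{Nonlinearity}, vol. 12, 1999.
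\bibitem{gl} M. Gidea and R. de la Llave, ``Perturbations of geodesic flows by recurrent dynamics,'' arXiv:1307.1617.
\bibitem{clarke} A. Clarke, ``Geodesics with unbounded speed on fluctuating surfaces,'' arXiv:2304.13566.
\bibitem{ags} S. W. Akingbade, M. Gidea, and T. M-Seara, ``Arnold diffusion in a model of dissipative system,'' arXiv:2206.14878.
\bibitem{gt} V. Gelfreich and D. Turaev, ``Unbounded energy growth in Hamiltonian systems with a slowly varying parameter,'' \emph{Commun. Math. Phys.}, vol. 283, 2008.
\bibitem{jenk} O. Jenkinson, ``Ergodic optimization in dynamical systems,'' \emph{Ergodic Theory Dynam. Systems}, vol. 39, 2019.
\bibitem{kh} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{zg} P. Zgliczy\'nski and M. Gidea, ``Covering relations for multidimensional dynamical systems,'' \emph{J. Differential Equations}, vol. 202, 2004.
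\bibitem{riff} L. Rifford, ``Closing geodesics in $C^1$ topology,'' \emph{J. Differential Geom.}, vol. 91, 2012.
\bibitem{donnay} V. J. Donnay, ``Transverse homoclinic connections for geodesic flows,'' in \emph{Hamiltonian Dynamical Systems}. Springer, 1995.
\bibitem{palmer} K. J. Palmer, ``Exponential dichotomies and transversal homoclinic points,'' \emph{J. Differential Equations}, vol. 55, 1984.
\bibitem{bangert} V. Bangert, ``Mather sets for twist maps and geodesics on tori,'' \emph{Dynamics Reported}, vol. 1, 1988.
\bibitem{cz} C.-Q. Cheng and M. Zhou, ``Hyperbolicity of minimal periodic orbits,'' \emph{Math. Res. Lett.}, vol. 23, 2016.
\end{thebibliography}

\appendices
\section{Proof of Proposition \ref{prop:sel}}\label{appA}
We use standard properties of hyperbolic sets \cite{kh} and a topological shadowing argument related to \cite{zg}. Both the position of the motion and its switching times must be controlled.

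\emph{Step 1: Passage between sections.}
Let $\mathcal H\subset(\mathbb R/\mathbb Z)\times Z$ be the union of the sets $\{w\}\times\gamma_j(w)$ over the stages and the sets $\{w_j\}\times\Gamma_j$. It is compact. By hyperbolicity and transversality, the frozen flows have a continuous, uniformly hyperbolic splitting $TZ=E^s\oplus E^u\oplus\mathbb RX_w$ over $\mathcal H$. Use the maximum norm on $E^s\oplus E^u$. Its exponential image defines a local section at each $o\in\mathcal H$, with coordinate $y$.

Choose $S$ so that flowing for any length at least $S$ contracts $E^s$ and expands $E^u$ by a factor of at least four. Choose an integer $L$ and $S'\ge2S$ with $S\le L\ell_j\le S'$ on all stages.

For every small $\delta$ there is $\delta_1>0$ with the following property. Suppose $\hat o\in\mathcal H$ is within $\delta_1$ of the image of $o=(w,z)$ after a length in $[S,S']$. Suppose a curve starts within $\delta_1$ of the point $y$ of the section at $o$, where $\|y\|\le\delta$, and satisfies $\|{\rm d}z/{\rm d}s-X_w\|\le\delta_1$ for length $S'+1$. Then it crosses the section at $\hat o$ exactly once near the prescribed length, at
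\begin{equation}\label{step}
\hat y=Ay+e,\qquad\|e\|\le\delta/2 .
\end{equation}
The map $A$ is independent of the curve and preserves the splitting, with $\|A^s\|,\|(A^u)^{-1}\|\le1/2$. Indeed, take the diagonal blocks of the linearized passage map. The error is $o(\delta)$ plus a term tending to zero with $\delta_1$. The crossing is transverse, so it depends continuously on the curve.

A hyperbolic closed orbit is the only complete orbit in some neighborhood of itself. Fix $\delta$ so small that passages along $\gamma_j$ stay well inside such neighborhoods. Fix $\delta_2>0$ so that changing $w$ by at most $\delta_2$ preserves this property and changes $X_w$ by at most $\delta_1/2$.

\emph{Step 2: Averaged timing.}
On stage $j$, consider
\begin{equation}\label{avg}
\frac{{\rm d}w}{{\rm d}\varsigma}=\ell_j(w)e^{-\sigma},\qquad
\frac{{\rm d}\sigma}{{\rm d}\varsigma}=r_j(w)\ell_j(w)e^{-\sigma}.
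\end{equation}
The variable $\varsigma$ is a normalized count of turns. The reference solution $(\bar w,\bar\sigma)$ starts at $(w_0,0)$, switches at each $w_j$, and ends at $(w_0+1,\mathcal G)$. For nearby solutions, switch at the same values of $\varsigma$. This defines a smooth lap map $\Pi$ on deviations $\xi$ from the reference, with $\Pi(0)=0$.

For a variation $(\delta w,\delta\sigma)$, put $\pi_1=-\delta w$ and $\pi_2=\delta\sigma-r_j\delta w$. Linearizing \eqref{avg} gives
\[
\pi_1'=(\ell_j'/\ell_j-r_j)\pi_1+\pi_2,\qquad\pi_2'=0 .
\]
At a switch, $\pi_2$ increases by $\Delta_j\pi_1$. Thus $D\Pi(0)$ is conjugate to $\mathcal T$ and is hyperbolic. Choose an adapted maximum norm in which its stable block and inverse unstable block have norms at most $\vartheta<1$. Fix $\delta_3$ so that
\[
\|\Pi(\xi)-D\Pi(0)\xi\|\le(1-\vartheta)\delta_3/2\quad\text{for }\|\xi\|\le\delta_3,
\]
and so that these solutions satisfy $|w-\bar w|\le\min\{\delta_2/3,1/4\}$ throughout the lap.

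\emph{Step 3: A fixed itinerary.}
Choose continuous base points $z_j(w)\in\gamma_j(w)$, and put $\rho_i=\bar\rho e^{i\mathcal G}$. In stage $j$ of lap $i\ge0$, list the points $(\bar w,z_j(\bar w))$ at increments $L/\rho_i$ of $\varsigma$. A step between them consists of $L$ turns.

Between stages, insert a fixed segment of $\Gamma_j$, cut into steps with lengths in $[S,2S]$. Choose its ends within $\delta_1/2$ of $z_j(w_j)$ and $z_{j+1}(w_j)$. For large $\bar\rho$, Step 1 applies to consecutive points of the resulting sequence $o_0,o_1,\dots$.

Let $\mathcal B$ be the product of the closed $\delta$-ball in $E^u_{o_0}$ and the closed $\delta_3$-ball in the unstable space of $D\Pi(0)$, which may be trivial. For $x=(y_0,\xi_0)\in\mathcal B$, let $z_x$ have section coordinate $y_0$, and let $(w_x-w_0,\sigma_x)=\xi_0$.

For the motion indexed by $x$, let $y_n$, $n\ge1$, be the successive section crossings. At the crossing that begins lap $i\ge1$, put
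\[
\xi_i=\bigl(w-w_0-i,\ \log(\rho/\rho_i)\bigr).
\]
Let $\mathcal B_n$ consist of the $x$ for which these quantities are defined through step $n$ and satisfy $\|y_l\|\le\delta$ and $\|\xi_i\|\le\delta_3$. We claim that, for small $\eta$ and large $\bar\rho$, the next crossing exists on $\mathcal B_n$, and
\begin{equation}\label{rec}
\begin{aligned}
y_{n+1}&=A_ny_n+e_n,&\|e_n\|&\le\delta/2,\\
\xi_{i+1}&=D\Pi(0)\xi_i+\tilde e_i,&\|\tilde e_i\|&\le(1-\vartheta)\delta_3.
\end{aligned}
\end{equation}
The second line applies when the step ends lap $i$.

Proceed by induction within the lap. Assume that, so far, $|w-i-\bar w|\le\delta_2/2$ and $\sigma=\log(\rho/\rho_i)$ is within one of the solution of \eqref{avg} starting from $\xi_i$. Then $\rho$ exceeds the level, and $w,\sigma$ change by $O(1/\rho_i)$ in a step. Hence \eqref{step} gives the first line of \eqref{rec}.

For every $\omega>0$, there is $N$ such that the following holds for small $\eta$ and large $\bar\rho$. A step preceded and followed by $N$ completed steps of the same stage is $\omega$-close, in position and length, to $L$ turns of $\gamma_j(w-i)$ at the actual value of $w$. Otherwise, compactness would give a complete frozen orbit in the isolating neighborhood that differs from $\gamma_j$.

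The term $X_wV_w$ integrates to zero over a closed geodesic. By \eqref{eta}, each such step therefore changes $(w,\sigma)$ by
\[
\frac L{\rho_i}\bigl[\ell_je^{-\sigma}(1,r_j)+O(\omega)\bigr].
\]
This is an Euler step for \eqref{avg}. The other steps are those on heteroclinic segments or within $N$ steps of a stage end or of the present. Their number in a lap is bounded independently of $i$ and $\bar\rho$.

By the discrete Gronwall inequality, the deviation from the solution of \eqref{avg} is at most $C(\omega+\eta)+C_N/\rho_i$. Choose $\omega$, then $N$, and then $\eta$ and $\bar\rho$. This closes the induction and proves the second line of \eqref{rec}.

\emph{Step 4: The fixed point.}
By induction, each $\mathcal B_n$ is closed, and the errors in \eqref{rec} are continuous on it. Extend each error continuously to $\mathcal B$, with the same bound, by Tietze's theorem and radial retraction. Define $\Psi(x)$ to have the two components
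\[
-\sum_{n\ge0}(A_n^u\cdots A_0^u)^{-1}e_n^u(x),\quad
-\sum_{i\ge0}\bigl(D\Pi(0)^u\bigr)^{-i-1}\tilde e_i^u(x).
\]
The series converge uniformly, and $\Psi$ maps $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point $x$.

At this point, solve \eqref{rec} with the extended errors. The stable components start at zero, and the unstable components are given by the corresponding tail sums. Geometric series give $\|y_n\|\le\delta$ and $\|\xi_i\|\le\delta_3$ for all $n,i$. Inductively, the extended errors equal the actual errors and $x\in\mathcal B_n$ for every $n$. Step 3 then gives $\rho\ge c\rho_i$ throughout lap $i$. \hfill$\square$

\section{Proof of Proposition \ref{prop:create}}\label{appB}
Conformal changes were used to close geodesics in the $C^1$ topology in \cite{riff}, and local changes of curvature were used to obtain transversality in \cite{donnay}. We need three constructions of this kind.

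\emph{(a) Connecting arcs.} For a fixed metric and $\delta>0$, any two unit vectors are joined by a smooth arc of geodesic curvature less than $\delta$ that is geodesic near its ends. The length is bounded independently of the vectors.

Indeed, $Z$ is connected because $k\ge2$, and recurrent points are dense by Poincar\'e's theorem. Any two points can thus be joined by geodesic segments of length at least one, with arbitrarily small jumps. Compactness bounds the total length. Interpolating each jump over a fixed short length gives the arc.

\emph{(b) Tube perturbations.} Call a point of a curve \emph{simple} if some neighborhood of it meets only that one strand of the curves under consideration. Suppose the curvature vector $\varkappa(s)$ and a smooth function $B(s)\ge0$ are supported in a compact set of simple points. In normal coordinates $(s,y)$, set
\begin{equation}\label{tube}
u=\bigl[\langle\varkappa(s),y\rangle+\tfrac12B(s)\|y\|^2\bigr]\psi(\|y\|/\varrho),
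\end{equation}
where $\psi$ is a fixed cutoff equal to one near zero. Then $u=O(\varrho)$ and $\|\nabla u\|\le C\sup\|\varkappa\|+O(\varrho)$. For small $\varrho$, the support misses all other strands.

Along the curve, $u=0$ and $\nabla u=\varkappa$, so the curve is a geodesic of $e^{2u}G$. If it was already a geodesic, the second variation formula shows that $B(s)I$ is added to its normal Jacobi operator $\mathcal J=-\nabla_s^2-\mathcal R$, where $\mathcal R$ is the curvature operator.

\emph{(c) Straightening at a crossing.} Let a curve $\gamma(s)$ have covariant acceleration $O(\delta)$, and let $\gamma^0$ be the geodesic with the same position and velocity at $s=0$. In a chart, replace $\gamma$ by
\[
\gamma+\psi(|s|/\varrho)(\gamma^0-\gamma).
\]
Since $\gamma^0-\gamma=O(\delta s^2)$, with the corresponding bounds on two derivatives, the curvature remains $O(\delta)$. The new curve is geodesic near $0$, has the same position and tangent there, and tends to $\gamma$ in $C^1$ as $\varrho\to0$. An isolated transverse crossing is thus moved out of the support of the curvature, and no new crossing is created. If the metric depends smoothly on $\zeta$, so does the new curve, with $\zeta$-derivative $O(\varrho^2)$.

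It suffices to prove the proposition with $O(\delta)$ in place of $\delta$.

\emph{Step 1: Closed geodesics.}
Partition a lap into at least two stages of length at most $\delta$. Since $f'\ne0$, the points $f(w_j)$ can be chosen distinct. In stage $j$, choose $w_j^*$ at which $\lambda_\mu$ is within $\delta$ of its supremum over the stage.

There are arbitrarily long geodesic segments of $G_{w_j^*}$ on which $F_\mu$ has mean at least $\lambda_\mu(w_j^*)$. Close a sufficiently long one by (a). The resulting curve $\gamma_j$ has curvature $O(\delta)$ for every $M_p(\zeta,\cdot)$ with $\zeta-f(w_j^*)=O(\delta)$. For every $w$ in the stage, its mean of $F_\mu(w,\cdot)$ is at least $\lambda_\mu(w)-O(\delta)$. These constants do not depend on its length.

Put the curves in general position. If $k\ge3$, they are embedded and disjoint. If $k=2$, they have finitely many transverse double points, and we apply (c) to both strands at each one, for each $\zeta$. In both cases the curvatures are supported at simple points.

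Apply (b) with $B=0$ to each $\gamma_j$, smoothly in $\zeta$. Multiply its function $u$ by a cutoff in $\zeta$ that equals one near $f([w_{j-1},w_j])$ and is supported within $O(\delta)$ of this arc. For thin tubes the supports are disjoint. The $\zeta$-derivatives are $O(\delta)+O(\varrho)$, including those of the cutoffs. Hence the sum has $C^1$ norm $O(\delta)$, and $\gamma_j$ is a geodesic throughout a neighborhood of its stage.

Apply (b) again with $\varkappa=0$ and the same cutoffs. Take $B$ equal to a constant exceeding $1+\sup\|\mathcal R\|$, except in short gaps around the crossings. For sufficiently short gaps, the one-dimensional Sobolev inequality makes the Jacobi form coercive on $H^1(\mathbb R)$. By Floquet theory, no normal multiplier lies on the unit circle. Thus the closed geodesics are hyperbolic. This second change is arbitrarily $C^1$-small.

Under $M\mapsto e^{2u}M$, the function $F_\mu$ changes by $O(\|u\|_{C^1})$. Therefore $r_j\ge\lambda_\mu-O(\delta)$ on each stage.

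\emph{Step 2: Connections.}
Work with the new metric at $f(w_j)$. Choose a geodesic ray backward asymptotic to $\gamma_j$ and one forward asymptotic to $\gamma_{j+1}$, lying on geometrically distinct nonclosed geodesics. Join them by (a). Each ray has infinite length and only countably many crossings with the two rays, whereas the other curves have finite length. Each ray therefore contains a simple point.

Put the compact arc between two such points in general position with respect to itself, the remaining tails and the closed curves. If $k\ge3$, all its points are then simple. If $k=2$, first apply (c) at its finitely many crossings with the closed curves. The tails near these points are $C^1$-close to the closed curves, so transversality is preserved. Only finitely many crossings now lie in the support of the curvature, and they are isolated. Apply (c) at each of them.

Construction (b) turns the joined curve into a heteroclinic geodesic $\Gamma_j$, at a $C^1$ cost of $O(\delta)$. Its Jacobi operator on $L^2(\mathbb R)$ is self-adjoint, and it is Fredholm because both ends are hyperbolic \cite{palmer}. The connection is transverse exactly when the kernel is zero. Take a nonzero bump $B\ge0$ at simple points. A nonzero Jacobi field cannot vanish on an interval, so $\int B\|y\|^2$ is positive definite on the kernel. Hence $\mathcal J+\alpha B$ is invertible for small $\alpha>0$, and (b) makes the connection transverse.

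These changes are supported at a positive distance from the closed curves. Cut them off in small disjoint neighborhoods of the points $f(w_j)$, on which they still miss those curves. Choosing the tubes thin after fixing these neighborhoods keeps the total $C^1$ norm $O(\delta)$. The closed geodesics and their rates are unchanged, and they now form a cycle. \hfill$\square$

\section{Proof of Proposition \ref{prop:torus}}\label{appC}
Since the path is embedded, smooth functions of $(w,\theta)$ extend to functions of $q$. All changes below are conformal and arbitrarily $C^\infty$-small.

For a primitive class $h\in\mathbb Z^2$, an \emph{$h$-minimizer} is a shortest closed curve in that class. A geodesic in the universal cover is \emph{minimal} if all its segments minimize length. We use the following results of Morse and Hedlund, presented in \cite{bangert}.
\begin{itemize}
\item The $h$-minimizers are simple and pairwise disjoint, and their lifts are minimal.
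\item Every minimal geodesic has an asymptotic direction, which depends continuously on its initial vector.
\item A minimal geodesic with direction $h$ is a lift of an $h$-minimizer or is heteroclinic between adjacent lifts. Adjacent lifts are joined by minimal heteroclinics in both directions.
\end{itemize}
A nondegenerate minimizer is hyperbolic, since absence of conjugate points makes its multipliers real and positive.

The Jacobi operator of a minimal heteroclinic between hyperbolic minimizers is nonnegative. If $u\ge0$ vanishes on this heteroclinic and has positive normal Hessian at one point of it, the new operator has zero kernel. Such a change therefore makes the connection transverse.

\emph{Step 1: Two connected minimizers.}
At $w=0$, choose an $h$-minimizer $\gamma$. Make it unique and nondegenerate by a function $u\ge0$ that vanishes exactly on $\gamma$ and has positive normal Hessian there. Choose minimal homoclinics $\Gamma^\pm$ crossing the complementary annulus in opposite directions. Make them transverse by a function $u\ge0$ whose zero set is exactly $\gamma\cup\Gamma^+\cup\Gamma^-$.

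Their lifts and those of $\gamma$ are now the only minimal geodesics with direction $h$. To see this, compare long segments of any minimal heteroclinic with the corresponding segments of $\Gamma^\pm$. The endpoints become arbitrarily close, and $\Gamma^\pm$ were minimal before the change. Hence the integral of $e^u-1$ along the heteroclinic is zero, so it lies in the zero set.

Take a primitive class $\tilde h\ne h$ with direction close to $h$. By continuity of the direction and compactness, its minimizers stay in an arbitrarily small neighborhood, in $Z$, of the hyperbolic set $\gamma\cup\Gamma^+\cup\Gamma^-$. They are therefore hyperbolic. They pass close to $\gamma$, so their local stable and unstable manifolds give transverse connections to and from $\gamma$ \cite{kh}.

Make one of them, $\tilde\gamma$, the unique $\tilde h$-minimizer. Change $G_0'$ as in \eqref{kick} so that the two rates differ. After exchanging names if necessary, $\tilde r(0)>r(0)$. Uniqueness, hyperbolicity, the connections and this inequality persist under further small changes.

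\emph{Step 2: Following the $h$-minimizers around the lap.}
We first make all $h$-minimizers nondegenerate for all $w$; compare \cite{cz}. At a minimizer, the scalar periodic Jacobi operator is nonnegative. Its first eigenfunction is positive, and its other eigenvalues are positive. Lyapunov--Schmidt reduction along that eigenfunction gives curves $\gamma_s$ foliating a neighborhood of the minimizer, and a smooth reduced length $\mathcal L$. A nearby degenerate minimizer must satisfy
\begin{equation}\label{deg}
\mathcal L_s=\mathcal L_{ss}=\mathcal L_{sss}=0 .
\end{equation}

Use $u=\alpha_1s+\alpha_2s^2+\alpha_3s^3$ near the curve. At the unperturbed metric, $\partial_{\alpha_i}\mathcal L=s^i\mathcal L$. The three expressions in \eqref{deg} thus have independent derivatives in $\alpha$. Cover the compact set of pairs of parameters and minimizers by finitely many such neighborhoods, and use all their perturbation parameters together. In each neighborhood, \eqref{deg} has codimension three, while there are only two other variables, $w$ and $s$. For almost every small $\alpha$, it has no solution.

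The minimizers now lie on finitely many local smooth branches. Two distinct minimizers at the same $w$ are disjoint, so their length difference can be changed by a conformal parameter. Compactness and Sard's theorem give a further perturbation for which ties occur at only finitely many $w$.

At each tie, make a minimal heteroclinic transverse for each ordered pair of adjacent minimizers. Use functions $u\ge0$ supported away from all minimizers, so that these are unchanged. The inclination lemma \cite{kh} then connects the incoming minimizer transversely to the outgoing one whenever they differ.

\emph{Step 3: Positive gain.}
The least length in class $h$ is continuous and periodic in $w$. By \eqref{first}, following the $h$-minimizers for one lap has gain zero. On a short interval $[0,w_1]$, follow $\tilde\gamma$ instead, using the connections of Step 1 at both ends. The result is a cycle with gain $\int_0^{w_1}(\tilde r-r)\,{\rm d}w>0$. \hfill$\square$

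\end{document}
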